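\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\GF}{\mathbb{F}_2}
\newcommand{\F}[1]{\mathcal{F}_{#1}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sub}{\operatorname{Sub}}
\newcommand{\mux}{\operatorname{mux}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\semb}[1]{\llbracket#1\rrbracket}

\begin{document}

\title{Ordered Decision Diagrams With Short Edge Labels: \\
Polynomial Apply Allows Only Polynomial Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
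\maketitle

\begin{abstract}
Many variants of Binary Decision Diagrams save nodes by labeling edges with operators on functions.
We consider all such variants at once, under three assumptions: nodes denote the Shannon operator for a fixed variable order, labels can be pushed through nodes, and a label is specified by polynomially many bits in the number $n$ of variables.
We prove that the Boolean connectives cause only polynomial growth in such a model if and only if the model is at most polynomially more succinct than plain ordered diagrams.
The reason is that for \emph{every} function $f$, and for suitable random $a$ and $b$ with plain diagrams of polynomial size, the labeled diagram of $(a\land f)\oplus b$ is likely to be as large as the plain diagram of $f$, up to a factor polynomial in $n$.
The result holds over any field and for labels with polynomially many scalar parameters, so it also covers edge-valued diagrams and Pauli-LIMDDs.
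If Davio nodes replace Shannon nodes, conjunction is exponential for every choice of labels of the corresponding kind.
\end{abstract}

\section*{Introduction}
Ordered Binary Decision Diagrams (OBDDs) owe much of their usefulness to the procedure Apply~\cite{Bryant}.
It combines two diagrams by any connective, and the size of the result is at most the product of their sizes.
Many later variants reduce the number of nodes by storing information on the edges, such as a negation, a change of polarity of the inputs, or a weight.

Thibault and Ghorbal~\cite{TG} gave a functional semantics to this practice.
In their framework a label is an operator on Boolean functions, and a model is a choice of operators.
They enumerated the operators that combine the output of a function with at most one fresh variable, and showed that even the most expressive model of this class gains only a factor linear in $n$.
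They proposed to look for better compression among other operators, and by changing the combinator at the nodes.

Other operators do give exponential compression.
Examples are flips of arbitrary inputs~\cite{XBDD}, Pauli operators~\cite{LIMDD} and larger groups of phase operators~\cite{GLIMDD}.
For several exponentially succinct variants, an operation that is polynomial on plain diagrams is known to become exponential~\cite{Fargier,Lai,GLIMDD,KCQ}.
Each of these proofs uses a hard function designed for the labels at hand.
They leave open whether some better choice of operators gives superpolynomial compression and keeps a polynomial Apply.

We show that there is no such choice among \emph{ordered} operators with \emph{short} descriptions.
An operator is ordered if it can be pushed through a Shannon node, which is how Apply computes cofactors.
Short means polynomial in $n$.
We do not assume that the operators are invertible, that they form a group, that they are computable, or that the diagrams are canonical.

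The proof combines a given function with random OBDDs that are somewhat larger than a label.
A label is then too short to exploit more than a few of their coincidences, so two paths can share a node only if they lead to nearly the same subfunctions.
A counting argument turns this approximate sharing into a bound on the exact OBDD size.

The paper makes three contributions.
(I) A lower bound for every short ordered model and every function $f$: two operations with OBDDs of polynomial size bring the diagram of $f$ back to its plain OBDD size, up to a factor $\poly(n)$ (Theorem~\ref{thm:main}).
One addition suffices for linear labels, and one conjunction for bijective Boolean labels.
(II) A characterization: in such a model, sums and products have polynomial size exactly when the compression is polynomially bounded (Theorem~\ref{thm:dichotomy}).
(III) A lower bound of $2^n/\poly(n)$, for infinitely many $n$, on one conjunction in every short model over the Davio combinator (Theorem~\ref{thm:davio}).

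\begin{remark}
Operands and results share one fixed variable order, as they do in Apply.
All our bounds concern the number of nodes.
The lower bounds therefore hold for every algorithm, without complexity assumptions, while the upper bounds say nothing about running time.
\end{remark}

\section{Preliminaries}\label{sec:prelim}
Let $\B=\{0,1\}$, let $\K$ be a field, and let $\F{n}$ be the set of functions $\B^n\to\K$, said to have \emph{arity} $n$.
Sums and products are pointwise.
Boolean functions are the case $\K=\GF$, where the sum is exclusive or and the product is conjunction.
These two operations and the constants generate all connectives.

For $f\in\F{n}$ and a word $u$ of length $\abs{u}\le n$, called a \emph{prefix}, the \emph{subfunction} $f_u\in\F{n-\abs{u}}$ is $y\mapsto f(uy)$.
For $f,g\in\F{n}$, the \emph{Shannon operator} gives the function $f\star g\in\F{n+1}$ with $(f\star g)_0=f$ and $(f\star g)_1=g$.

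\begin{definition}[Plain Size]
Let $\Sub(f)$ be the set of all subfunctions of $f$, including $f$ itself.
The \emph{plain size} of $f$ is $S(f)=\abs{\Sub(f)}$.
\end{definition}
Thus $S(f)$ counts the nodes of the quasi-reduced, possibly multi-terminal, OBDD of $f$.
It is within a factor $n+1$ of the size of the reduced OBDD.
Since $f_u$ and $g_u$ determine $(f+g)_u$ and $(fg)_u$, we have Bryant's product bound
\begin{equation}\label{eq:bryant}
S(f+g)\le S(f)S(g) \quad\text{and}\quad S(fg)\le S(f)S(g) \enspace .
\end{equation}

We use one external result.
The \emph{zero-pattern} of a list of polynomials at a point records which of them vanish there.
\begin{proposition}[R\'onyai, Babai and Ganapathy~\cite{RBG}]\label{prop:rbg}
Over any field, a list of $s$ polynomials of degree at most $d$ in $p$ variables has at most $\binom{sd+p}{p}\le(sd+1)^p$ zero-patterns.
\end{proposition}

\section{Ordered Operators and Their Models}\label{sec:models}

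\subsection{Syntax and Semantics}
\begin{definition}[Ordered Operator]\label{def:ordered}
Let $m\le k$. An operator $\delta:\F{m}\to\F{k}$ is \emph{ordered} if
\[
(\delta F)(x)=\alpha(x)\,F(\sigma(x))+\beta(x) \enspace ,
\]
where $\alpha,\beta\in\F{k}$ and $\sigma:\B^k\to\B^m$ satisfies the following condition: for every $i\le m$, the first $m-i$ bits of $\sigma(x)$ depend only on the first $k-i$ bits of $x$.
The operator is \emph{linear} if $\beta=0$.
\end{definition}
We regard an operator as given together with its triple $(\alpha,\beta,\sigma)$.
The composition $\delta\circ\delta'$ of two ordered operators is ordered, with triple
\begin{equation}\label{eq:compose}
\bigl(\alpha\cdot(\alpha'\circ\sigma),\ \ \beta+\alpha\cdot(\beta'\circ\sigma),\ \ \sigma'\circ\sigma\bigr) \enspace .
\end{equation}
The ordered operators are exactly those that can be pushed through Shannon nodes down to affine maps on the terminals.
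For Boolean functions the last condition is void, as every map $\GF\to\GF$ is affine.

\begin{proposition}[Pushing an Operator]\label{prop:push}
Let $m\le k$. A map $\delta:\F{m}\to\F{k}$ is ordered if and only if one of the following holds, for ordered operators $\delta_0,\delta_1$ and bits $c_0,c_1$ that do not depend on $F$:
\begin{itemize}
\item $k=0$ and $\delta$ is affine;
\item $k>m$ and $\delta F=\delta_0F\star\delta_1F$;
\item $k=m>0$ and $\delta F=\delta_0(F_{c_0})\star\delta_1(F_{c_1})$.
\end{itemize}
\end{proposition}
\begin{proof}
The case $k=0$ is the definition.
Let $\delta$ be ordered and let $t$ be a bit.
If $k>m$, put $\sigma_t(y)=\sigma(ty)$.
If $k=m>0$, the first bit $c_t$ of $\sigma(ty)$ depends only on $t$, and we write $\sigma(ty)=c_t\,\sigma_t(y)$.
In both cases $(\alpha_t,\beta_t,\sigma_t)$ is the triple of a suitable $\delta_t$.
Conversely, the same formulas assemble the triples of $\delta_0$ and $\delta_1$ into a triple for $\delta$, and the condition on $\sigma$ follows from those on $\sigma_0$ and $\sigma_1$.
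\end{proof}

\begin{definition}[Ordered Model]
A \emph{model} $\M$ is a set of ordered operators, called \emph{labels}, containing the identity of every arity.
A \emph{diagram} of $\M$ is a finite directed acyclic graph with a root edge, whose nodes and edges denote functions as follows.
\begin{itemize}
\item A terminal node has arity $0$ and denotes an arbitrary element of $\K$.
\item An edge of arity $k$ that points to a node $\nu$ of arity $m\le k$ carries a label $\delta:\F{m}\to\F{k}$ and denotes $\delta\semb{\nu}$.
\item A node $\nu$ of arity $k+1$ has two outgoing edges $e_0,e_1$ of arity $k$ and denotes $\semb{\nu}=\semb{e_0}\star\semb{e_1}$.
\end{itemize}
The diagram represents the function denoted by its root edge.
We write $N_\M(f)$ for the least number of nodes in a diagram of $\M$ that represents $f$.
\end{definition}
Identity labels give $N_\M(f)\le S(f)$.
Reduction rules select some of the diagrams, so a lower bound on $N_\M$ holds for every normal form.

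\subsection{Short Labels}
If every ordered operator is a label, every function has a diagram with one node.
We therefore limit the information in a label, while allowing exact scalar weights.

\begin{definition}[Short Model]\label{def:short}
An \emph{$L$-family} is a set of ordered operators with the same $m$, $k$ and $\sigma$, whose coefficients $\alpha(x)$ and $\beta(x)$ are fixed polynomials of degree at most $2^L$ in a parameter $\theta\in\K^L$.
A model is \emph{$L$-bounded at arity $n$} if its labels with $k\le n$ are covered by at most $2^L$ $L$-families.
It is \emph{short} if, for some polynomial $L$, it is $L(n)$-bounded at every arity $n$.
\end{definition}
A single operator is a family.
Hence a model whose labels can be named by $L$ bits is $L$-bounded, whatever the names mean.
Table~\ref{tab:models} lists some short models.

\begin{table}[ht]
\centering\small
\caption{\label{tab:models}Some variants and their labels. In the last row, $d$ is fixed and $x^I=\prod_{i\in I}x_i$.}
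\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
\bfseries Variant & \bfseries Labels & $L$\\ \hline
ROBDD, ZDD, $\lambda\texttt{DD-O-NUCX}$~\cite{TG} & prepending typed variables, negation & $O(n)$\\
Implied literals~\cite{Lai} & inserting canalizing variables anywhere & $O(n)$\\
Input inverters~\cite{Minato}, XBDD~\cite{XBDD} & $F(x\oplus s)\oplus c$ & $O(n)$\\
Edge-valued and affine diagrams~\cite{Fargier} & $\lambda F(x)+\mu$ & $O(\log n)$\\
Pauli-LIMDD~\cite{LIMDD} & $\lambda(-1)^{t\cdot x}F(x\oplus s)$ & $O(n)$\\
Generalized LIMDD~\cite{GLIMDD} & $\prod_{\abs{I}\le d}\theta_I^{x^I}\cdot F(x\oplus s)$ & $O(n^d)$\\ \hline
\end{tabular}
\end{table}

\begin{example}[Running Example]\label{ex:run}
Let $\mathtt{X}$ be the Boolean model whose labels flip any set of inputs and possibly the output.
Let $\mathrm{eq}(x,y)=[x=y]$ for $x,y\in\B^\ell$, with all of $x$ read before $y$.
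Then $S(\mathrm{eq})\ge2^\ell$.
At each depth the nonzero subfunctions differ only by input flips, so $N_{\mathtt{X}}(\mathrm{eq})=O(\ell)$.
\end{example}

\subsection{Cofactors}\label{sec:cofactor}
Consider a diagram that represents $h\in\F{n}$.
To each prefix $u$ we attach a node $\nu_u$ and an ordered operator $\gamma_u$ such that
\begin{equation}\label{eq:path}
h_u=\gamma_u\semb{\nu_u} \enspace .
\end{equation}
For the empty prefix, take the target and the label of the root edge.
Suppose that $\gamma_u:\F{m}\to\F{k}$ with $k>0$, and split it by Proposition~\ref{prop:push}.
If $k>m$, put $\nu_{ut}=\nu_u$ and $\gamma_{ut}=(\gamma_u)_t$.
If $k=m$, let $\nu_{ut}$ and $\delta$ be the target and the label of the edge $e_{c_t}$ of $\nu_u$, and put $\gamma_{ut}=(\gamma_u)_t\circ\delta$.

The operator $\gamma_u$ need not be a label, but it is determined by $u$ and by at most $n+1$ labels.
Suppose that we fix $u$ and the $L$-families of these labels.
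By~\eqref{eq:compose}, the map $\sigma$ of $\gamma_u$ is then fixed, and its coefficients are polynomials of degree at most $(n+1)2^L$ in $(n+1)L$ parameters.

\section{Compression Factors and Apply}\label{sec:results}

\begin{theorem}[Loss of Compression]\label{thm:main}
There is an absolute constant $c$ for which the following holds.
Let $n,L\ge1$ and $P=c\,(n+L)^8$.
There is a distribution on pairs of functions $a,b:\B^n\to\{0,1\}$ with $S(a),S(b)\le P$ such that, for every field $\K$, every model $\M$ that is $L$-bounded at arity $n$, and every $f\in\F{n}$,
\[
\Pr\bigl[\,N_\M(h)\ge S(f)/P\,\bigr]\ge\tfrac12
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $h=af+b$;
\item[(b)] $h=f+b$, and all labels of $\M$ are linear;
\item[(c)] $h=af$, the field is $\GF$, and all labels of $\M$ are bijective.
\end{itemize}
\end{theorem}
The distribution depends only on $n$ and $L$.
By~\eqref{eq:bryant} we always have $N_\M(h)\le P^2S(f)$, so the bound is tight for every $f$ and $\M$, up to a factor $\poly(n,L)$.
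The proof is in Section~\ref{sec:proof}.

In Example~\ref{ex:run}, case (c) shows that one conjunction with an OBDD of polynomial size takes $\mathrm{eq}$ from $O(\ell)$ nodes to at least $2^\ell/\poly(\ell)$ nodes.
This remains true if edges may also skip useless variables, as in XBDD, since skipping saves at most a factor $n+1$.
For arbitrary short models we obtain the following.

\begin{theorem}[Models With Polynomial Apply]\label{thm:dichotomy}
For a short model $\M$, the following are equivalent.
\begin{itemize}
\item[(i)] There is a polynomial $p$ such that $N_\M(f+g)$ and $N_\M(fg)$ are at most $p(n,N_\M(f),N_\M(g))$ for all $n$ and all $f,g\in\F{n}$.
\item[(ii)] There is a polynomial $p'$ such that $S(f)\le p'(n,N_\M(f))$ for all $n$ and all $f\in\F{n}$.
\end{itemize}
Moreover, (i) holds with a bound $\poly(n)\,N_\M(f)N_\M(g)$ if and only if (ii) holds with a bound $\poly(n)\,N_\M(f)$.
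If all labels are linear, it suffices to require (i) for sums.
If $\K=\GF$ and all labels are bijective, it suffices to require (i) for conjunctions.
\end{theorem}
\begin{proof}
Assume (ii). By~\eqref{eq:bryant}, both sizes in (i) are at most $p'(n,N_\M(f))\,p'(n,N_\M(g))$.

Assume (i), where we may take $p$ with nonnegative coefficients.
Theorem~\ref{thm:main}(a) gives $a$ and $b$ with $N_\M(a),N_\M(b)\le P=\poly(n)$ and
\[
S(f)\le P\cdot N_\M(af+b)\le P\cdot p\bigl(n,\,p(n,P,N_\M(f)),\,P\bigr) \enspace .
\]
This is (ii). The same two estimates prove the second equivalence.
For the last two claims, use cases (b) and (c) in place of (a).
\end{proof}

Thus a product bound for Apply forces a compression factor that depends polynomially on $n$ alone, as the factor of~\cite{TG} does.

\section{Proof of the Lower Bound}\label{sec:proof}
Fix $n$, $L$, $\K$, $\M$ and $f$.
We prove case (a), so $h=af+b$, and give the changes for (b) and (c) in Section~\ref{sec:one}.
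Let $C$ be a sufficiently large absolute integer constant, and define the integers $T$, $W$ and $r$ by
\[
T=C\,nL(n+L),\qquad W=32\,nT,\qquad 2T\le2^r<4T \enspace .
\]
We choose $c$ after $C$, so that $P$ exceeds all the bounds $O(n^2T^2)$ below.
If $n<r$, then $S(f)<2^{n+1}<4T\le P$ and the lower bound is trivial.
We assume $n\ge r$ from Section~\ref{sec:equations} on.

\subsection{Random Operands}
We build a random layered automaton whose states at depth $j$ are the elements of $\{1,\dots,W\}\times\B^{\min(j,r)}$.
Fix an initial state at depth $0$.
For each depth $j<n$, each state and each input bit, the first component of the next state is chosen uniformly and independently.
The second component stores the last $r$ bits read, or all of them if there are fewer.
We write $q(w)$ for the state reached on the prefix $w$.

Each state $e$ at depth $n$ receives two further independent uniform bits $a_e$ and $b_e$.
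Put $a(x)=a_{q(x)}$ and $b(x)=b_{q(x)}$.
Then $S(a),S(b)\le(n+1)W2^r=O(n^2T^2)$.
Two distinct prefixes $w,w'$ of the same length have the following properties.
\begin{itemize}
\item[(P1)] If they differ in one of their last $r$ positions, then $q(w)\ne q(w')$.
\item[(P2)] In all cases, $\Pr[q(w)=q(w')]\le n/W$.
\end{itemize}
The first holds by construction.
For the second, the two states are distinct just after the last position where $w$ and $w'$ differ, and each later step merges distinct states with probability at most $1/W$.

\subsection{The Equations of a Shared Node}\label{sec:equations}
Take any diagram of $\M$ with a root edge of arity $n$, and two prefixes $u,v$ of the same length with $\nu_u=\nu_v$.
We allow $u=v$.
Let $D\subseteq\B^n$ be the set of points that extend $u$ or $v$.
For $x=uy$, we write $\alpha(x),\beta(x),\sigma(x)$ for the values at $y$ of the triple of $\gamma_u$.
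For $x=vy$, we use the triple of $\gamma_v$.
By~\eqref{eq:path}, if the diagram represents $h$, then $h$ satisfies
\begin{align}
h(x)&=\beta(x) \enspace , \label{eq:E1}\\
\alpha(x')\bigl(h(x)-\beta(x)\bigr)&=\alpha(x)\bigl(h(x')-\beta(x')\bigr) \enspace . \label{eq:E2}
\end{align}
There is one equation~\eqref{eq:E1} for each $x\in D$ with $\alpha(x)=0$.
There is one equation~\eqref{eq:E2} for each ordered pair of distinct $x,x'\in D$ with $\sigma(x)=\sigma(x')$ and $\alpha(x)\alpha(x')\ne0$.
We call $x$ the \emph{first point} and $x'$ the \emph{second point}.
The set $\E$ of all these equations is a \emph{system}.
It depends only on $u,v,\gamma_u,\gamma_v$, and the collection of all systems of $\M$ does not depend on the automaton.

\begin{definition}[Constrained State]\label{def:constrained}
Let $0\le j\le n$. The \emph{signature at depth $j$} of a point $x=wy$, where $\abs{w}=j$, is $(q(w),y,f(x))$.
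An equation is \emph{proper at depth $j$} if it has the form~\eqref{eq:E1}, or if its two points have different signatures at depth $j$.
The set $O_j(\E)$ of \emph{constrained states} consists of the states reached at depth $j$ by the first points of these proper equations.
\end{definition}
Two points with the same signature have the same value under $h$.
A proper equation, in contrast, can hold only by chance.

\begin{lemma}\label{lem:chance}
For a fixed system $\E$ and a fixed depth $j$, the probability that $h$ satisfies $\E$ and $\abs{O_j(\E)}\ge T$ is at most $(3/4)^{T/3}$.
\end{lemma}
\begin{proof}
Condition on all transitions out of depths less than $j$.
This fixes the signatures at depth $j$ and the set $O_j(\E)$.
Suppose that this set has at least $T$ elements.
The \emph{run} of a point is its sequence of states from depth $j$ to depth $n$.
Choose $T$ proper equations whose first points have runs starting at distinct states.

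Draw an arc from one equation to another if the run of the second point of the former starts at the same state as the run of the first point of the latter.
Out-degrees are at most one, so the underlying graph is $3$-colorable.
Keep at least $T/3$ equations with no arc between them.

We expose the remaining randomness one equation at a time: the run of the first point, then the run of the second point if there is one, then the bits at their final states.
It suffices to show that each equation holds with probability at most $3/4$, given all that was exposed for the earlier ones.

Call a state \emph{old} if it lies on a run of an earlier equation.
There are at most $2T$ old states per depth, and by our selection the first run does not start at an old state.
While it stays outside the old states, its next transition is unexposed and leads to an old state with probability at most $2T/W$.
Suppose that it never meets an old state.
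Consider a step at which the second run uses a pair (state, bit) different from that of the first run.
If this transition was exposed earlier, it leads to an old state, which is not on the first run.
Otherwise it leads to the next state of the first run with probability at most $1/W$.
Hence, except with probability $n(2T+1)/W<1/4$, both of the following hold.
\begin{itemize}
\item The final state $e$ of the first run is not old, so $a_e$ and $b_e$ are unexposed.
\item The second run ends in $e$ only if both runs start at the same state and read the same bits.
\end{itemize}

{\bf Case 1.} There is no second point, or its run does not end in $e$.
Once all other bits are fixed, the equation prescribes the value of $h(x)=a_ef(x)+b_e$.
It holds for at most one value of $b_e$.

{\bf Case 2.} Both runs end in $e$.
The signatures agree in their first two components, so $f(x)\ne f(x')$.
Write the equation as $h(x)=\lambda h(x')+\mu$, that is,
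\[
\bigl(f(x)-\lambda f(x')\bigr)a_e+(1-\lambda)\,b_e=\mu \enspace .
\]
The two coefficients cannot both vanish, so at most two of the four values of $(a_e,b_e)$ are solutions.

The equation therefore holds with conditional probability at most $1/4+1/2$.
\end{proof}

The next lemma is the only place where we use the bound on the labels.

\begin{lemma}\label{lem:union}
With probability at least $3/4$, every system $\E$ of $\M$ that $h$ satisfies has $\abs{O_j(\E)}<T$ for all $j$.
\end{lemma}
\begin{proof}
The value $h(x)$ always lies in $V_x=\{0,1,f(x),f(x)+1\}$.
Call two systems \emph{similar} if their equations are indexed by the same points and pairs, and corresponding equations have the same solutions within these sets.
Similar systems define the same event in Lemma~\ref{lem:chance}, so it suffices to count similarity classes.

There are $2^{O(nL)}$ choices for $u$, $v$ and the families of the labels that determine $\gamma_u$ and $\gamma_v$.
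Fix one.
By Section~\ref{sec:cofactor}, $\sigma$ is now fixed, and $\alpha(x),\beta(x)$ are polynomials in $2(n+1)L$ parameters.
The similarity class is determined by the zero-pattern of the polynomials
\[
\alpha(x),\qquad \xi-\beta(x),\qquad \alpha(x')\bigl(\xi-\beta(x)\bigr)-\alpha(x)\bigl(\xi'-\beta(x')\bigr) \enspace ,
\]
for $x,x'\in D$, $\xi\in V_x$ and $\xi'\in V_{x'}$.
There are at most $21\cdot4^n$ of them, of degree at most $2(n+1)2^L$.
By Proposition~\ref{prop:rbg}, the total number of classes is $2^{O(nL(n+L))}$.
The failure probability is at most $(n+1)\,2^{O(nL(n+L))}(3/4)^{T/3}$, which is below $1/4$ when $C$ is large enough.
\end{proof}

\subsection{From Shared Nodes to Shared Subfunctions}
The next step is deterministic.

\begin{lemma}\label{lem:share}
Let $\E$ be the system of $u$ and $v$, where $\gamma_u,\gamma_v:\F{m}\to\F{k}$ and $k\ge r$.
Suppose that $\abs{O_j(\E)}<T$ for all $j$.
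Then $m=k$.
Moreover, if $j=\abs{uw}\le n-r$ and $q(uw)\notin O_j(\E)$, then $f_{uw}\in\Sub(f_v)$.
\end{lemma}
\begin{proof}
Let $\pi$ be a prefix that extends $u$ or $v$, with $\abs{\pi}\le n-r$, and put
\[
I(\pi)=\{\sigma(x) : x\text{ extends }\pi,\ \alpha(x)\ne0\} \enspace .
\]
Say that a point $x$ extending $\pi$ is \emph{tied below $\pi$} if $\alpha(x)=0$, or if another point $x'$ extending $\pi$ has $\alpha(x')\ne0$ and $\sigma(x')=\sigma(x)$.
A tied point is the first point of an equation that is proper both at depth $\abs{\pi}$ and at depth $\abs{\pi}+r$.
Indeed, at either depth, two distinct points extending $\pi$ have different suffixes or, by (P1), different states.

The $2^r$ extensions of $\pi$ by $r$ bits reach distinct states.
So fewer than $T\le2^{r-1}$ of them are prefixes of a point tied below $\pi$.
The points that are not tied have nonzero $\alpha$ and distinct images under $\sigma$.
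Hence
\begin{equation}\label{eq:half}
\abs{I(\pi)}>\tfrac12\,2^{\,n-\abs{\pi}} \enspace .
\end{equation}

Taking $\pi=u$ gives $2^m>2^{k-1}$, so $m=k$.
As $\gamma_u$ is ordered, all the words $\sigma(uwz)$ for a given $w$ then begin with one word $\tau(w)$ of length $\abs{w}$.
Both $\tau(w0)$ and $\tau(w1)$ extend $\tau(w)$.
If $\abs{w}\le k-r$ they are distinct, by~\eqref{eq:half} for $\pi=uw$.
By induction, $\tau$ permutes $\B^d$ for every $d\le k-r$.
The same holds for the map $\tau'$ defined from $v$.

The last claim is trivial if $u=v$, so let $u\ne v$.
Given $w$ as in the statement, choose $w'$ with $\tau'(w')=\tau(w)$.
The sets $I(uw)$ and $I(vw')$ lie in $Z=\tau(w)\B^{n-j}$, and they intersect by~\eqref{eq:half}.
So some equation~\eqref{eq:E2} has its first point below $uw$ and its second point below $vw'$.
It is not proper at depth $j$, because $q(uw)\notin O_j(\E)$.
Hence $q(vw')=q(uw)\notin O_j(\E)$.

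It follows that no point is tied below $uw$ or below $vw'$.
Thus $\alpha$ does not vanish below these prefixes, and $I(vw')=Z$.
Every point $uwz$ is therefore the first point of an equation whose second point has the form $vw'z'$.
This equation is not proper at depth $j$, so $z'=z$ and $f(uwz)=f(vw'z)$.
We conclude that $f_{uw}=f_{vw'}$.
\end{proof}

\subsection{Counting Subfunctions}
Lemma~\ref{lem:share} confines its exceptions to few states, but exponentially many prefixes may reach these states.
We remove most exceptions by drawing several automata, as in Adleman's argument for removing randomness from circuits~\cite{Adleman}.

\begin{lemma}\label{lem:count}
Let $N\ge1$ and let $A$ be an event of probability at least $1/4$.
Suppose that each outcome in $A$ assigns to every prefix $u$ with $\abs{u}\le n-r$ a \emph{center} $\kappa(u)\in\Sub(f)$ of arity $n-\abs{u}$, using at most $N$ centers in all.
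Call a pair $(u,w)$ with $\abs{uw}\le n-r$ \emph{missed} if $f_{uw}\ne0$ and $f_{uw}\notin\Sub(\kappa(u))$.
Suppose that on $A$, for all $u$ and $j$,
\[
\bigl|\{q(uw) : (u,w)\text{ is missed},\ \abs{uw}=j\}\bigr|<T \enspace .
\]
Then $S(f)=O(n^2T^2N)$.
\end{lemma}
\begin{proof}
Call $(u,w)$ \emph{heavy} if it is missed with probability greater than $1/2$ given $A$.
We claim that, for each $u$, fewer than $4T$ words $w$ of any one length give a heavy pair.
Otherwise fix $4T$ such words, and let $Y$ count the unordered pairs $\{w,w'\}$ among them with $q(uw)=q(uw')$.
By (P2),
\[
\mathbb{E}[Y\mid A]\le4\binom{4T}{2}\frac nW\le T \enspace .
\]
On $A$, at most $T-1+Y$ of the $4T$ heavy pairs are missed, so their expected number given $A$ is less than $2T$.
By heaviness it is greater than $2T$. This proves the claim.

Draw $2n+1$ independent outcomes conditioned on $A$.
There are fewer than $2^{2n+1}$ pairs $(u,w)$.
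So, with positive probability, every pair that is missed in all these outcomes is heavy.
Fix such outcomes, and let $\mathcal{C}$ be the set of all their centers.
Then $\abs{\mathcal{C}}\le(2n+1)N$.

For each $\varphi\in\Sub(f)$ of arity at least $r$, choose $u$ with $f_u=\varphi$ and put $H(\varphi)=\{f_{uw}:(u,w)\text{ is heavy}\}$.
Then $\abs{H(\varphi)}\le4T(n+1)$, and the following holds.
\begin{itemize}
\item[$(*)$] Every nonzero $\psi\in\Sub(\varphi)$ of arity at least $r$ lies in $H(\varphi)$, or in $\Sub(\kappa)$ for some $\kappa\in\mathcal{C}$ of the same arity as $\varphi$.
\end{itemize}

Let $X$ consist of $f$ and of the cofactors $\kappa_0,\kappa_1$ of all $\kappa\in\mathcal{C}$ of arity greater than $r$.
Let $\psi$ be a nonzero subfunction of $f$ of arity at least $r$, and take $\varphi\in X$ of least arity with $\psi\in\Sub(\varphi)$.
If $\psi\notin H(\varphi)$, then $(*)$ gives a center $\kappa$ of the same arity as $\varphi$ with $\psi\in\Sub(\kappa)$.
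In that case $\psi=\kappa$, since otherwise $\kappa_0$ or $\kappa_1$ would contradict the choice of $\varphi$.
The number of such $\psi$ is therefore at most
\[
\abs{\mathcal{C}}+(2\abs{\mathcal{C}}+1)\cdot4T(n+1)=O(n^2TN) \enspace .
\]
There are also at most $n+1$ zero functions.
Finally, every subfunction of arity less than $r$ is a subfunction of one of arity $r$, and a function of arity $r$ has fewer than $2^{r+1}<8T$ subfunctions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $N$ be the least integer with $\Pr[N_\M(h)\le N]\ge1/2$.
Then $\Pr[N_\M(h)\ge N]>1/2$, so it suffices to show that $S(f)\le PN$.
Let $A$ be the event that $N_\M(h)\le N$ and that the conclusion of Lemma~\ref{lem:union} holds.
Its probability is at least $1/4$.

For each outcome in $A$, fix a diagram of $h$ with at most $N$ nodes.
The function $h$ satisfies all the systems of this diagram, so Lemma~\ref{lem:share} applies to those with $k\ge r$.
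Applied with $v=u$, it shows that $\nu_u$ has arity $n-\abs{u}$ whenever $\abs{u}\le n-r$.
Among these prefixes, those that reach a given node thus have the same length.
For each node, choose one of them, $v$, and put $\kappa(u)=f_v$ for all of them.
This uses at most $N$ centers.

If $(u,w)$ is missed, Lemma~\ref{lem:share} shows that $q(uw)$ lies in $O_{\abs{uw}}(\E)$, where $\E$ is the system of $u$ and $v$.
This set has fewer than $T$ elements.
Lemma~\ref{lem:count} gives $S(f)=O(n^2T^2N)$, and $n^2T^2=O((n+L)^8)$.
\end{proof}

\subsection{When One Operation Suffices}\label{sec:one}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We used the form of $h$ only in the two cases of Lemma~\ref{lem:chance}, and through the fact that $h(x)\in V_x$.
This fact and Case~1 remain valid for $h=f+b$.
All operators $\gamma_u$ are now linear, so the equation in Case~2 reads $f(x)+b_e=\lambda(f(x')+b_e)$.
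If it held for both values of $b_e$, we would have $\lambda=1$ and $f(x)=f(x')$, which is excluded in that case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
A bijective ordered operator over $\GF$ has $m=k$ and $\alpha=1$, and its map $\sigma$ is a permutation.
These properties pass to all the $\gamma_u$.
The maps $\tau,\tau'$ in the proof of Lemma~\ref{lem:share} are then permutations at every length.
If $u=v$, the system is empty.
If $u\ne v$ and $\tau'(w')=\tau(w)$, the system matches the points below $uw$ one to one with those below $vw'$.
Each matched pair occurs in both orders, with an equation $h(x)=h(x')+\mu$.

We strengthen Definition~\ref{def:constrained} by also requiring $f(x)=1$ at the first point of a proper equation.
For $h=af$, the equation in Lemma~\ref{lem:chance} becomes $a_e=h(x')+\mu$.
In Case~1 the right side does not depend on $a_e$.
In Case~2 we have $f(x')=0$, so it is constant.
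Lemmas~\ref{lem:chance} and~\ref{lem:union} thus still hold.

Lemma~\ref{lem:count} needs the last claim of Lemma~\ref{lem:share} only when $f_{uw}\ne0$.
So let $u\ne v$, $f_{uw}\ne0$ and $q(uw)\notin O_j(\E)$.
A point below $uw$ where $f=1$ has the same signature as its match, which gives $q(vw')=q(uw)\notin O_j(\E)$.
Now every point where $f=1$, below either prefix, has the same signature as its match.
Hence $f_{uw}=f_{vw'}$, and the proof ends as in case (a).
\end{proof}

\section{The Role of the Hypotheses}\label{sec:limits}
Neither restriction on the labels can simply be removed.
We use the multiplexer $\mux(d,s)=d_s$, where the $2^\ell$ data bits $d$ are read before the address $s\in\B^\ell$.
Distinct data give distinct subfunctions, so $S(\mux)\ge2^{2^\ell}$.

\begin{example}[Labels That Are Not Ordered]
Allow all permutations of the variables as labels. They take $O(n\log n)$ bits.
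A label on the root edge can move $s$ to the front.
For each of the at most $n$ addresses, it then suffices to track the bit $d_s$ and the subfunctions of $a$ and $b$.
So $a\cdot\mux+b$ has a diagram with $O(n\,S(a)S(b))$ nodes for all $a$ and $b$, and Theorem~\ref{thm:main} fails.
\end{example}

\begin{example}[Labels That Are Not Short]
Let $\rho(f)$ be the largest dimension, over all depths $j$, of the span of the $f_u$ with $\abs{u}=j$.
This is the matrix size needed to write $f$ in matrix product form.
Allow all labels $F\mapsto F+\beta$, and let the cost of a diagram be its number of nodes plus $\rho(\beta)$ for each edge.
Every $f$ has cost at most $n+1+\rho(f)$: put $f$ on the root edge of a diagram of $0$.
Conversely, the cost is at least $\rho(f)$, since each subfunction is the function of a node plus subfunctions of the $\beta$ on a path.
As $\rho(f+g)\le\rho(f)+\rho(g)$ and $\rho(fg)\le\rho(f)\rho(g)$, sums and products have polynomial cost.
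Yet $\rho(\mux)\le2^\ell$, because $\mux$ is a sum of $2^\ell$ products of literals.
So Theorem~\ref{thm:dichotomy} fails for long labels, even when they are charged for in this way.
\end{example}

\section{The Davio Combinator}\label{sec:davio}
Let $\K=\GF$. The positive Davio combinator is $f\star_{\mathtt{D}}g=f\star(f+g)$.
A \emph{Davio model} is defined like a model, with two changes.
Its nodes denote $\star_{\mathtt{D}}$.
Its labels are taken among the operators generated by the recursion of Proposition~\ref{prop:push}, with $\star_{\mathtt{D}}$ in place of $\star$ and with the two Davio components of $F$ in place of $F_0,F_1$.
A Davio model is \emph{short} if it has $2^{\poly(n)}$ labels up to arity $n$.

\begin{theorem}[Conjunction in Davio Models]\label{thm:davio}
Let $\mathtt{D}$ be a short Davio model.
For every $n=2^\ell+2\ell$ with $\ell\ge1$, there are $f,g\in\F{n}$ that have Davio diagrams with $\poly(n)$ nodes and only identity labels, while $N_{\mathtt{D}}(f\land g)\ge2^n/\poly(n)$.
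\end{theorem}
\begin{proof}
Let $R$ be the Reed--Muller transform: $(Rf)(x)$ is the coefficient of the monomial with exponent vector $x$ in the multilinear polynomial of $f$.
It is a bijection of each $\F{k}$, and $R(f\star_{\mathtt{D}}g)=Rf\star Rg$.
By Proposition~\ref{prop:push}, $\M=\{R\delta R^{-1}:\delta\in\mathtt{D}\}$ is a short model, and $N_{\mathtt{D}}(f)=N_\M(Rf)$ for all $f$.

Let $\M'$ consist of $\M$ and of all operators $\gamma_u$ of its diagrams of arity $n$.
By Section~\ref{sec:cofactor}, $\M'$ has $2^{\poly(n)}$ labels up to arity $n$.
Pointing the root edge to $\nu_u$ with the label $\gamma_u$ shows that $N_{\M'}(F_u)\le N_\M(F)$ for all $F\in\F{n}$ and all prefixes $u$.

Apply Theorem~\ref{thm:main}(a) to $\M'$ and to $\mux$, on the variables $x=(d,s)$.
We get $a$ and $b$ of plain size $\poly(n)$ such that $h=a\cdot\mux+b$ has $N_{\M'}(h)\ge2^{2^\ell}/\poly(n)$.
Put $\ell$ new variables $z$ before $x$, and define
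\[
G(z,x)=[z=s]\,\bigl(a(x)\,d_z+b(x)\bigr),\qquad f=R^{-1}G,\qquad g=z_1\cdots z_\ell \enspace .
\]
To evaluate $G$ in order, it suffices to store $z$, the bit $d_z$, whether $s$ matches $z$ so far, and the current subfunctions of $a$ and $b$.
Hence $S(Rf)=\poly(n)$.
Also $Rg$ is the indicator of one point, so $S(Rg)=O(n)$.
This gives the Davio diagrams of $f$ and $g$.

Multiplication by $g$ replaces the $z$-part of every monomial by $z_1\cdots z_\ell$. Therefore
\[
R(fg)(1^\ell,x)=\sum_z G(z,x)=h(x) \enspace .
\]
So $N_{\mathtt{D}}(fg)=N_\M(R(fg))\ge N_{\M'}(h)$, and the claim follows from $2^{2^\ell}\ge2^n/n^2$.
\end{proof}
Complementing all inputs gives the same result for the negative Davio combinator.

\section{Related Work}\label{sec:related}
The view of labels as operators, and of a model as a set of operators, comes from Thibault and Ghorbal~\cite{TG}.
They bound the compression of the models in their class by inspecting its operators.
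Theorem~\ref{thm:dichotomy} derives a polynomial bound from the behavior of Apply, for any short ordered model.

The closest lower bounds concern particular labels.
Fargier, Marquis, Niveau and Schmidt~\cite{Fargier} treat additive, multiplicative and affine edge values.
Lai, Liu and Wang~\cite{Lai} show that disjunction is not polynomial with implied literals.
Vinkhuijzen, Coopmans and Laarman~\cite{KCQ} show that addition is not polynomial for QMDDs and Pauli-LIMDDs.
Quist, de Colnet, Reps and Laarman~\cite{GLIMDD} study a hierarchy of groups generated by controlled phases and bit flips.
They find that the same gates, including the Hadamard gate, are intractable throughout it.
The linear case of Theorem~\ref{thm:dichotomy} shows that no short set of ordered linear labels keeps a polynomial addition together with superpolynomial compression.
Theorem~\ref{thm:main} also shows that every function with such compression is a witness.
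On the other hand, the separations in~\cite{GLIMDD,KCQ} use explicit functions and hold for every variable order, whereas our operands are random and our order is fixed.

Becker, Drechsler and Werchner~\cite{BDW} proved that conjunction is exponential for ordinary functional decision diagrams.
Theorem~\ref{thm:davio} shows that no short Davio model repairs this.

Exponential compression is compatible with a polynomial Apply outside our class.
Parity OBDDs~\cite{Waack} and matrix product states~\cite{KCQ} express a subfunction as a linear combination of many nodes, and the second example of Section~\ref{sec:limits} simply places such a representation in the labels.
CFLOBDDs~\cite{CFLOBDD} and Tree Decision Diagrams~\cite{TDD} decompose the variables hierarchically.

\section*{Conclusion}
For Shannon diagrams with a fixed variable order and short ordered labels, superpolynomial compression and a polynomial Apply exclude each other.
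The nodes that such labels save on a function are lost again, up to a factor polynomial in $n$, after at most two operations with small plain diagrams.
Labels may still save much on the functions that a given application meets.
A worst-case guarantee together with superpolynomial compression, however, requires a change to the nodes, to the order, or to the length of the labels.
Our proof does not cover diagrams that mix Shannon and Davio nodes, nor labels such as local Hadamard transforms, for which one output value depends on many values of the operand.
We leave these two cases open.

\end{document}
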